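\documentclass[conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathrsfs}
\usepackage{times}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\begin{document}

\title{A Short Proof of Probabilistic Completeness for\\
Worst-case Randomized Possibility Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Grey, Ames and Liu that the worst-case Randomized Possibility Graph, a three-stage planner for quasi-static bipedal walking on flat ground, is probabilistically complete. The proof rests on two observations: a run with some fixed number of samples succeeds with positive probability, and a large run contains many independent copies of that small run. As in the original analysis, we assume that every candidate route is examined, that the low-level planner is complete on each fixed finite set of modes, and that a solution exists with positive clearance and a positive volume of usable footsteps within the sampling radius. We conclude that the failure probability of all three stages together decays exponentially in the smallest of the three sample budgets. No stage needs an error estimate of its own.
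\end{abstract}

\section{Introduction}

A humanoid robot crossing a cluttered room must decide where to go, where to step, and how to move its body between steps. Planners often make these decisions in stages, and a completeness guarantee must then account for the dependence of each stage on the random output of the one before it.

Some methods obtain guarantees by restricting the choices in advance. Kuffner et al.~\cite{kuffner} search over a finite set of stepping actions, while Deits and Tedrake~\cite{deits} optimize footsteps over given convex regions. The Multi-modal PRM of Hauser and Latombe~\cite{hauser} plans whole body motions and is probabilistically complete, but it must be supplied with a finite set of contact modes.

The Randomized Possibility Graph (RPG)~\cite{rpg} generates its own contacts. It finds routes for the pelvis, samples footsteps near them, and hands the footsteps to a multi-modal planner. Grey, Ames and Liu~\cite{grey} proved that a worst-case version, \mbox{w-RPG}, is probabilistically complete. Their Theorem~3 is reached through four lemmas and two auxiliary theorems. The argument erodes reachable sets, fits cylinders of footsteps inside them, bounds the failure probabilities of the first two stages, and composes those bounds with the completeness of Multi-modal PRM.

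In this paper, we derive the theorem from two short lemmas. The first says that \mbox{w-RPG} has \emph{some} chance of succeeding. The second says that any chance is enough, because one large run contains many independent small runs. The erosion, the cylinders, the volume calculations and the composition of error bounds all drop out. The only outside result we use is the completeness of Multi-modal PRM, on which \cite{grey} also relies.

Our assumptions, listed in Sec.~\ref{sec:problem}, are those of \cite{grey} made explicit, with a weaker condition on the sampling radius. We obtain an exponential bound for the entire planner, although its rate is not explicit. The explicit bound of \cite{grey}, which covers the first two stages, is recovered separately in Sec.~\ref{sec:analysis}.

The ingredients have precedents. Ladd and Kavraki~\cite{ladd} showed for an ordinary PRM that convergence follows from one sequence of samples that works with positive probability, and theirs is the closest idea to ours. Amplification by independent trials is standard; Coumar et al.~\cite{coumar} apply it to a planner that actually restarts. Placing samples in balls along a path comes from Kavraki et al.~\cite{kavraki} and \v{S}vestka~\cite{svestka}, and was adapted to footstep coverage in \cite{grey}. Open sets of solutions play a similar role in the work of Garrett et al.~\cite{garrett}. Our contribution is to split all three dependent stages into independent trials at once, without changing the planner.

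\section{Problem Definition}
\label{sec:problem}

A biped must walk quasi-statically from a state $x_\text{start}$ to a state $x_\text{goal}$, over flat ground and among arbitrary obstacles. All sets, tests and samplers are taken to be measurable.

\subsection{Probabilistic Completeness}

A planner is probabilistically complete on a query if its probability of failure tends to zero as its sample budgets grow. We prove the exponential form requested in \cite{grey},
\begin{equation}
\label{eqn:pc}
\Pr[\text{FAILURE}] \leq \alpha \exp(-\beta N),
\end{equation}
where $\alpha,\beta>0$ and $N$ is the smallest budget.

\subsection{Modes}

A foot placement is an element of SE(2). A \emph{mode} consists of one placement (single support) or a left and a right placement (double support), and it determines a space of feasible configurations. The modes \emph{formed from} a set of placements are obtained as follows. Add the start and goal placements, make a single-support mode for each viable placement, and make a double-support mode for each left-right pair that can reach each other.

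Given finitely many modes and a budget $N_Q$, Multi-modal PRM makes $N_Q$ independent sampling attempts in each mode and in each transition between adjacent modes. The distribution of an attempt depends only on its mode or transition. Any two feasible configurations in a common mode, including the start and goal, are joined if a fixed local planner connects them. The planner succeeds if the resulting roadmap connects the start to the goal.

\begin{fact}[Hauser and Latombe~\cite{hauser}]
\label{fact:mmprm}
Fix a finite set of modes. Suppose that each nonempty feasible space is expansive in the sense of \cite{hsu} and is sampled uniformly with a positive success rate, and that each connected component of each transition is sampled with positive probability. If these modes admit a feasible motion from $x_\text{start}$ to $x_\text{goal}$, then Multi-modal PRM succeeds with probability tending to one as $N_Q\to\infty$.
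\end{fact}

We assume throughout that the robot's modes and samplers meet these conditions, as \cite{grey} does in invoking this result.

\subsection{Worst-case Randomized Possibility Graph}

The exploration space $\mathscr{E}$ is SE(3) with bounded translations. The subset $C_N\subseteq\mathscr{E}$ is where the necessary conditions for feasibility hold, and $p_\text{start},p_\text{goal}\in C_N$ are the projections of the query states. We need two properties of the metric $d$ on $\mathscr{E}$. Small balls have positive volume and are convex, meaning that they contain the straight line between any two of their points. Also, projection to the floor does not increase distances. Both properties hold for the product metric on $\mathbb{R}^3\times\mathrm{SO}(3)$ and for the Euler angle coordinates of \cite{grey}.

The planner has a radius $\rho>0$, budgets $N_P$, $N_\sigma$, $N_Q$, and three stages.

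\paragraph{Possibility Exploration}
Draw $N_P$ independent uniform points of $C_N$, add $p_\text{start}$ and $p_\text{goal}$, and join every pair whose straight line lies in $C_N$. A \emph{route} is a simple path from $p_\text{start}$ to $p_\text{goal}$ in this graph.

\paragraph{Mode Sampling}
For each route, let $\mathcal{F}_\sigma$ be the union of the open discs of radius $\rho$ around the floor projections of its vertices. Draw $N_\sigma$ placements for each foot, independently and uniformly from $\mathcal{F}_\sigma\times[0,2\pi)$.

\paragraph{Multi-modal PRM}
For each route, run Multi-modal PRM with budget $N_Q$ on the modes formed from that route's placements. The \mbox{w-RPG} succeeds if any of these calls does.

Passing on every route is the reading needed in \cite[Thm.~2]{grey}, where exploration counts as successful once the graph contains one suitable route. It would not do to pass on only the shortest, which might lead through a gap that fits the pelvis alone.

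\subsection{Regular Queries}

A \emph{step list} is a tuple $(\sigma_1,\dots,\sigma_M)\in\mathrm{SE}(2)^M$ of placements for alternating feet. It is \emph{sufficient} if the modes formed from it admit a feasible motion from $x_\text{start}$ to $x_\text{goal}$. We call a query \emph{regular} if there are a continuous path $\gamma$ from $p_\text{start}$ to $p_\text{goal}$, an integer $M$, and a distance $h<\rho$ such that:
\begin{itemize}
\item[(A1)] $\gamma$ lies in the interior of $C_N$.
\item[(A2)] The sufficient lists of length $M$ whose placements are all within planar distance $h$ of $\gamma$ form a set $G$ of positive volume.
\end{itemize}

Every query covered by \cite{grey} is regular. There $\gamma$ is the projection of a solution, and (A1) is the requirement that its clearance be positive. Apart from the cases excluded there as pathological, $G$ contains a product of $M$ cylinders of positive volume, all within a distance $h=h_m\leq\rho/2$ of $\gamma$.

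No cylinders are needed to verify (A2), however. In the footstep model of \cite{grey}, a list is sufficient when every $\sigma_i$ belongs to the set of valid placements and every $\sigma_i^{-1}\sigma_{i+1}$ belongs to the appropriate reachable set, with $\sigma_0$ and $\sigma_{M+1}$ given by the query. Suppose that for one list these points are interior to their sets, and that its placements are at distances less than $\rho$ from $\gamma$. Choose $h<\rho$ larger than those distances. By continuity, all nearby lists belong to $G$, which gives (A2).

\section{Proof of Completeness}
\label{sec:proof}

Let $f_k$ be the failure probability of \mbox{w-RPG} when all three budgets equal $k$. We first show that $f_k<1$ for some $k$, and then that larger budgets drive the failure probability below powers of $f_k$.

We view the samples as coming from infinite \emph{streams}, of which a run reads initial segments. There is one stream for exploration, one for each foot on each route, and one for each mode and transition of each route. The distribution of a stream depends only on the route, mode or transition that owns it. Since every test involves only the points being tested, \emph{reading more samples never removes a route, a mode or a roadmap edge}.

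\subsection{Success of a Small Run}

\begin{lemma}
\label{lem:small}
If the query is regular, then $f_k<1$ for some $k$.
\end{lemma}

\begin{IEEEproof}
By (A1) and compactness, there is an $R>0$ such that the open balls of radius $R$ centered on $\gamma$ are convex and lie in $C_N$. Put $\varepsilon=\frac12\min(R,\rho-h)$, and cut $\gamma$ into arcs of diameter at most $\varepsilon$ at points $p_0=p_\text{start},p_1,\dots,p_n=p_\text{goal}$.

Let $v_0=p_0$ and $v_n=p_n$, and let $v_1,\dots,v_{n-1}$ be the first exploration samples. With positive probability, $d(v_j,p_j)<\varepsilon$ for all $j$. In that case, every point $x$ of the $j$th arc satisfies
\begin{equation}
\label{eqn:near}
d(x,v_{j-1})<2\varepsilon \quad\text{and}\quad d(x,v_j)<2\varepsilon .
\end{equation}
Since $2\varepsilon\leq R$, consecutive vertices share a convex subset of $C_N$, so $v_0,\dots,v_n$ is a route. Since $h+2\varepsilon\leq\rho$, its region $\mathcal{F}_\sigma$ contains every floor point within distance $h$ of $\gamma$.

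Given such a route, let $\sigma_i$ be the $i$th placement drawn for the appropriate foot. By (A2), $(\sigma_1,\dots,\sigma_M)\in G$ with positive probability. Given such a list, Fact~\ref{fact:mmprm} shows that the streams of the modes formed from it almost surely yield a solution after finitely many samples.

Thus, with positive probability, the run with budgets $k$ succeeds for some $k$. This event is a countable union over $k$, so one of its members has positive probability.
\end{IEEEproof}

\subsection{Small Runs Inside a Large Run}

\begin{lemma}
\label{lem:large}
Let $N=\min(N_P,N_\sigma,N_Q)$. For every query and every $1\leq k\leq N$,
\begin{displaymath}
\Pr[\text{FAILURE}]\leq f_k^{\lfloor N/k\rfloor}.
\end{displaymath}
\end{lemma}

\begin{IEEEproof}
Cut every stream into consecutive blocks of $k$ samples. For $b=1,\dots,\lfloor N/k\rfloor$, let \emph{sub-run} $b$ be \mbox{w-RPG} executed on the $b$th blocks alone. It builds its graph from block $b$ of the exploration stream, takes block $b$ of the foot streams of its own routes, and takes block $b$ of the streams of its own modes and transitions. Each sub-run is distributed as a run with budgets $k$, so it fails with probability $f_k$.

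The sub-runs are independent. To see this, label each stream by the indices of the samples that define its owner, and give each position of each stream an independent random seed. A sample is a function of its seed and its owner. The owners in sub-run $b$ are built from the query and from samples in $b$th blocks, so the whole sub-run is a function of the seeds in $b$th blocks. Different sub-runs therefore use disjoint sets of seeds.

Every route, mode and roadmap edge of a sub-run also appears in the full run. Hence the full run fails only if all $\lfloor N/k\rfloor$ sub-runs fail.
\end{IEEEproof}

\subsection{Overall Completeness}

\begin{theorem}
\label{thm:main}
Consider \mbox{w-RPG} under the assumptions of Sec.~\ref{sec:problem}. For every regular query there is a $\beta>0$ such that
\begin{displaymath}
\Pr[\text{FAILURE}]\leq e\cdot\exp\bigl(-\beta\min(N_P,N_\sigma,N_Q)\bigr).
\end{displaymath}
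In particular, the failure probability tends to zero as the three budgets tend to infinity, at any relative speeds.
\end{theorem}

\begin{IEEEproof}
Take $k$ from Lemma~\ref{lem:small}, and put $q=1-f_k>0$ and $\beta=q/k$. The bound is trivial if $N<k$. Otherwise Lemma~\ref{lem:large} gives
\begin{displaymath}
\Pr[\text{FAILURE}]\leq(1-q)^{\lfloor N/k\rfloor}\leq e^{-q(N/k-1)}\leq e\cdot e^{-\beta N}.
\end{displaymath}
\end{IEEEproof}

\section{Analysis}
\label{sec:analysis}

The proof is now complete. This section shows that regularity cannot be weakened when $C_N$ is open, and compares our bound with the quantitative results of \cite{grey}.

\subsection{Necessity of Regularity}

\begin{proposition}
If $C_N$ is open and the query is not regular, then \mbox{w-RPG} fails with probability one for all budgets.
\end{proposition}

\begin{IEEEproof}
Suppose that it succeeds with positive probability. There are finitely many index sequences for routes, so for some route, with some fixed positions of its vertices, the $2N_\sigma$ placements form a sufficient list with positive probability. Let $\gamma$ be the polygonal path of this route. It satisfies (A1) because $C_N$ is open. The placements are uniform, so the sufficient lists of length $2N_\sigma$ over $\mathcal{F}_\sigma$ have positive volume. Each of them lies within some rational distance $h<\rho$ of $\gamma$. One such $h$ accounts for a positive volume, which gives (A2) and makes the query regular.
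\end{IEEEproof}

For open $C_N$ there are thus only two behaviors: the planner almost surely fails, or it converges exponentially.

\subsection{Rate of Convergence}

The rate given by Fact~\ref{fact:mmprm} depends on the modes, which are random and become more numerous as $N_\sigma$ grows. A stage-by-stage argument has to control this dependence to reach equation~\eqref{eqn:pc} for the whole planner. Lemma~\ref{lem:large} avoids the issue by using the third stage only at one fixed budget.

For the first two stages, explicit constants follow from \eqref{eqn:near} by the union bound used in \cite{kavraki,grey}. Adopt the setting of \cite{grey}: the coordinates are Euclidean, $\gamma$ has length $L$ and clearance $R$, and $G$ contains a product of $M$ cylinders, each of volume at least $\pi r_m^2\Delta\theta_m$ and within $h=\rho/2$ of $\gamma$. One sample may serve several balls there, so for this estimate we let routes revisit vertices and treat routes with the same vertex set as one.

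We then have $\varepsilon=\min(R/2,\rho/4)$ and may take $n=\lceil L/\varepsilon\rceil$. If each of the $n-1\leq L/\varepsilon$ balls of radius $\varepsilon$ around $p_1,\dots,p_{n-1}$ receives a sample, then \eqref{eqn:near} gives a route whose region covers the cylinders. Let $A$ be any upper bound on $|\mathcal{F}_\sigma|$ for such routes, for example $(n+1)\pi\rho^2$. Adding the probabilities of missing a ball or a cylinder, we find that the first two stages fail to supply a sufficient list with probability at most
\begin{displaymath}
\frac{L}{\varepsilon}\exp\left(-\frac{\pi^3\varepsilon^6}{6|C_N|}N_P\right)
+M\exp\left(-\frac{r_m^2\Delta\theta_m}{2A}N_\sigma\right).
\end{displaymath}
This is the estimate in the proof of \cite[Thm.~3]{grey}, with $A$ in place of the random area $|\mathcal{F}_\sigma|$.

Finally, Theorem~\ref{thm:main} needs only $\rho>h_m$, whereas \cite{grey} requires $\rho\geq2h_m$. Granting their estimate that $h_m$ is at most the longest step $\mathcal{R}_\text{max}$, any $\rho>\mathcal{R}_\text{max}$ suffices. This brings the guarantee to the upper edge of the range $\frac12\mathcal{R}_\text{max}\leq\rho\leq\mathcal{R}_\text{max}$ favored by their simulations.

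\section{Conclusion}

We have shown that \mbox{w-RPG} converges exponentially on regular queries, given the completeness of Multi-modal PRM on fixed sets of modes. The reason is that a small run can succeed and a large run contains many independent small ones.

Two limitations remain. The bound counts samples per stream and says nothing about running time, since the number of routes can be very large. It also depends on every route being examined, so an implementation that discards routes needs a further argument. Lemma~\ref{lem:large} uses no geometry, and so an extension to uneven terrain with the same sampling structure would need only a new version of Lemma~\ref{lem:small}.

\end{document}
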